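# Tight Large-Battery Bounds on the On-Demand Age of Information of an Energy Harvesting Sensor with Rare or No Battery Reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge node serves Bernoulli requests by commanding one energy harvesting sensor over a packet-drop channel. Wu, Yang, Chen, Chen, and Wang bounded the average on-demand age of information of this system from below and asked for a tighter bound. We give in closed form the best bound that depends on the same parameters. We then determine how far above it the optimal cost lies when the battery level is rarely reported. For this part, the energy arrivals are i.i.d. and light-tailed with variance $\sigma^2$, their mean lies strictly between two adjacent positive breakpoints of the bound, and the battery capacity $\bar B$ tends to infinity. Let the node take at most $\alpha\sigma^2\ln\bar B/\bar B^2$ battery reports per slot on average. For $0\le\alpha<2$, the optimal gap is of order $\ln\bar B/\bar B^2$ on a noiseless channel and $\ln^2\bar B/\bar B^2$ on a lossy one, and a policy without reports attains this order. For $\alpha\ge2$, the optimal gap is $\bar B^{-2-(\alpha-2)^2/(8\alpha)+o(1)}$.

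**Index Terms.** Age of information, battery state information, change of measure, energy harvesting, lower bound.

## 1 Introduction

The age of information (AoI) measures how old the status available to a monitor is. When updates come from an energy harvesting sensor, a controller that seeks a small AoI must avoid both an empty battery and an overflowing one. Its ability to do so depends on its battery state information (BSI), which may be exact (eBSI), partial (pBSI), or absent (nBSI).

Hatami, Leinonen, and Codreanu [2] treated request-driven updating with pBSI by dynamic programming. Wu, Yang, Chen, Chen, and Wang [1] designed low-complexity policies for packet-drop channels and proved a closed-form lower bound on the cost of every policy [1, Thm. 1]. They observed that it loosens when requests and successful transmissions both become less likely, and asked for a tighter one [1, Rem. 1]. Their bound is also the same for all three kinds of BSI, so it cannot show what battery information is worth.

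Several ingredients of an answer are known. Age thresholds are optimal under an average transmission constraint [4], and also for Bernoulli requests with a price per update and a reliable channel [3]. Steering an observed battery with two consumption rates gives a gap of $O(\ln^2\bar B/\bar B^2)$ for smooth utilities [6] and for continuous-time AoI [5]. Piecewise linear costs permit much faster convergence in queueing problems [7]. These convergence results use a known buffer level.

For hidden levels, Michelusi, Badia, and Zorzi [8] optimized transmission with limited knowledge of the state of charge. Inventories that are seen only at level zero were studied in [9], [10], where optimal policies are shown to exist. We know of no earlier matching bounds on the AoI caused by missing BSI.

This paper makes three contributions, all for a single sensor.

(1) We replace the bound of [1] by a piecewise linear bound $\Theta^*$, valid for every success probability. It is approached without BSI as the capacity grows, so no better bound in the same parameters exists (Theorem 1). Its derivation adapts the threshold arguments of [3], [4].

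(2) For light-tailed arrivals whose mean lies strictly between adjacent positive breakpoints of $\Theta^*$, we prove a larger lower bound for policies with few or no battery reports. An nBSI policy matches the additional term up to a constant factor (Theorem 2).

(3) Under the same assumptions, we show that $2\sigma^2\ln\bar B/\bar B^2$ is the critical report rate, and we find the exact polynomial exponent of the gap at every larger multiple of it (Theorem 3).

Section 2 describes the model. Sections 3 and 4 state the results, and Section 5 proves them. Section 6 compares the two closed-form bounds, and Section 7 concludes.

We write $\langle x\rangle_{\le b}=\min\{x,b\}$ and $x^\pm=\max\{\pm x,0\}$. Time intervals contain only integers. For a random sequence $(x_t)$, we put
$$x[s,t)=\sum_{i=s}^{t-1}x_i,\qquad \operatorname{av}(x)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb Ex_t .$$

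## 2 System Model and Problem Formulation

### 2.1 Network Model

We use the single-sensor model of [1]. The requests $R_t$, channel states $\hat H_t$, and energy arrivals $E_t$ are independent i.i.d. sequences. The first two are Bernoulli with means $\eta,\xi\in(0,1]$. The arrivals are nonnegative integers with mean $\lambda>0$ and variance $\sigma^2$. They are *light-tailed*, meaning that $\mathbb Ee^{\theta E_1}<\infty$ for some $\theta>0$. These laws are known and do not depend on the capacity $\bar B$.

In slot $t$ the edge node chooses a command $A_t\in\{0,1\}$ with $A_t\le R_t$. The transmission indicator, success indicator, and battery level are
$$M_t=A_t1\{B_t\ge1\},\qquad H_t=M_t\hat H_t,\qquad B_{t+1}=\langle B_t-M_t+E_t\rangle_{\le\bar B}.$$
The age $\Delta_{t+1}$ equals $1$ if $H_t=1$ and $\Delta_t+1$ otherwise. The initial state is arbitrary. For an integer age cap $\bar\Delta\ge2$, the cost of a policy $\pi$ is
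$$g(\pi)=\operatorname{av}(c),\qquad c_t=R_t\langle\Delta_{t+1}\rangle_{\le\bar\Delta}.$$
The bound in [1] uses the clipped mean $\bar\lambda=\mathbb E\langle E_1\rangle_{\le\bar B}$. It differs from $\lambda$ by an amount exponentially small in $\bar B$.

### 2.2 Battery Reports

When choosing $A_t$, the node knows the initial state, $R_1,\dots,R_t$, and $H_1,\dots,H_{t-1}$. It may draw an independent random number in each slot. At the end of any slot $t$, having seen $H_t$, it may take a *report*, which reveals $B_1,\dots,B_{t+1}$. Its memory is unrestricted.

Reporting in every slot gives eBSI. A *pBSI policy* takes reports only when $H_t=1$ and uses only the value $B_t$, which the update can carry. An *nBSI policy* takes no reports. It may still draw inferences from failed commands, so our lower bounds also cover narrower definitions of nBSI.

### 2.3 Problem Formulation

Let $\Pi(r)$ be the set of policies whose report indicators have $\operatorname{av}$ at most $r$.

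**Problem 1.** Determine $g^*(r)=\inf_{\pi\in\Pi(r)}g(\pi)$ for large $\bar B$.

## 3 The Best Capacity-Independent Lower Bound

Put $N=\bar\Delta-1$, $p=\eta\xi$, and $q=1-p$. For $1\le j\le N$, define
$$\lambda_j=\frac{\eta}{1+p(j-1)},\qquad g_j=\eta+\frac{1-\xi}{\xi}+\lambda_j\left[\frac{pj(j-1)}2-\frac{(1-\xi)q^{\bar\Delta-j}}{p}\right].\tag{1}$$
Let $(\lambda_{N+1},g_{N+1})=(0,\eta\bar\Delta)$. Let $\Theta^*$ interpolate linearly between the points $(\lambda_j,g_j)$ and equal $g_1$ to the right of $\lambda_1=\eta$. We call the $\lambda_j$ *breakpoints*.

**Theorem 1.** *For every capacity and every policy,*
$$g(\pi)\ge\Theta^*(\bar\lambda)\ge\Theta^*(\lambda).$$
*Moreover, there are nBSI policies whose costs tend to $\Theta^*(\lambda)$ as $\bar B\to\infty$.* (Proof in Section 5.1)

**Remark 1.** Every positive number is the mean of a bounded arrival law, for which $\bar\lambda=\lambda$ when $\bar B$ is large. Hence no valid bound depending only on $(\bar\lambda,\eta,\xi,\bar\Delta)$ exceeds $\Theta^*$. The improvement over the bound $\Theta$ of [1] can be arbitrarily large. At $\bar\lambda=\eta$,
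$$\Theta=\frac{\eta(1+\xi)}{2\xi},\qquad \Theta^*=\eta+\frac{1-\xi}{\xi}(1-q^N).$$
For fixed $\xi<1$, their ratio $\Theta^*/\Theta$ diverges if $\bar\Delta\to\infty$ and then $\eta\to0$.

## 4 The Single-Sensor Problem with Rare Battery Reports

In this section we assume that, for some $\varepsilon>0$ and some $1\le k\le N-1$,
$$\xi\ge\varepsilon,\qquad \lambda_{k+1}+4\varepsilon\le\lambda\le\lambda_k-4\varepsilon.\tag{2}$$
Such $\varepsilon$ and $k$ exist exactly when $\lambda_N<\lambda<\eta$ and $\lambda$ is not a breakpoint. Then $\lambda<1$, so $\sigma^2$ and $p_0=P\{E_1=0\}$ are positive. Define
$$r_\alpha=\frac{\alpha\sigma^2\ln\bar B}{\bar B^2},\qquad G(\alpha)=g^*(r_\alpha)-\Theta^*(\lambda),\qquad \iota=\ln\frac1{1-\xi},$$
with $1/\iota=0$ when $\xi=1$.

**Theorem 2.** *Fix the arrival law, $\eta$, $\bar\Delta$, $\varepsilon$, and $\alpha\in[0,2)$. There are constants $c,C>0$ such that, for all sufficiently large $\bar B$ and all $\xi$ satisfying (2),*
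$$c\,\Psi\le G(\alpha)\le C\,\Psi,\qquad \Psi=\frac{\ln\bar B}{\bar B^2}\left(1+\frac{\ln\bar B}{\iota}\right).$$
*A deterministic nBSI policy attains the upper bound.* (Proof in Sections 5.2 and 5.3)

**Theorem 3.** *Fix parameters satisfying (2) and $\alpha\ge2$. As $\bar B\to\infty$,*
$$G(\alpha)=\bar B^{-2-\gamma(\alpha)+o(1)},\qquad \gamma(\alpha)=\frac{(\alpha-2)^2}{8\alpha}.$$
*A pBSI policy in $\Pi(r_\alpha)$ attains this exponent.* (Proof in Sections 5.2 and 5.4)

Since $\gamma(\alpha)\to\infty$, the two theorems separate the kinds of BSI.

**Corollary 1.** *For fixed parameters satisfying (2), the optimal nBSI gap to $\Theta^*(\lambda)$ has order $\ln\bar B/\bar B^2$ if $\xi=1$ and $\ln^2\bar B/\bar B^2$ if $\xi<1$. The optimal pBSI and eBSI gaps decay faster than every power of $\bar B$.*

### 4.1 The Tracking Rule

Both of our policies have the form $A_t=R_t1\{\Delta_t\ge J_t\}$ with a threshold $J_t\in\{k,k+1\}$. Threshold $k$ discharges the battery on average, and threshold $k+1$ charges it. The policies work in cycles, and time within a cycle is counted from $0$.

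Given an initial estimate $X_0\in[0,\bar B]$, a target $x\in(0,1)$, and coins $K_t\in\{0,1\}$, the *tracking rule* is
$$X_{t+1}=X_t+\lambda-A_t,\qquad J_t=\begin{cases}k,&X_t\ge x\bar B,\\ k,&t\ge1,\ J_{t-1}=k,\ K_t=1,\\ k+1,&\text{otherwise.}\end{cases}$$
This is the two-rate control of [5], [6], applied to an estimate. To detect an empty battery we use a cumulative sum test [11]:
$$Q_{t+1}=(Q_t+A_t-H_t/\xi-\varepsilon)^+.$$

### 4.2 The Hold-Drain Policy

Without reports, the node learns the battery level by emptying the battery on purpose.

**Definition 1.** Let $T=\lceil\bar B^2/(160\sigma^2\ln\bar B)\rceil$ and $m=\ln\bar B/(\varepsilon^4\iota)$. On $[0,T)$, use the tracking rule with $X_0=0$, $x=1/2$, and $K_t\equiv0$. Then set $Q_T=0$ and use threshold $k$. The next cycle starts at the first time $\tau$ at which $Q_\tau>m$ or $\tau=2T$.

### 4.3 The Hold-Report Policy

An empty battery can be detected, whereas overflow is invisible between reports. The next policy therefore aims below half capacity.

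**Definition 2.** For $\alpha>2$, let
$$x=\frac12-\frac1\alpha,\qquad \nu=\lceil\ln^2\bar B\rceil,\qquad \zeta=(\ln\bar B)^{-1/4},\qquad T=\left\lceil\frac{1+\zeta}{r_\alpha}\right\rceil .$$
Use the tracking rule with i.i.d. coins satisfying $P\{K_t=0\}=\nu^{-3}$, and set $Q_0=0$. The cycle is *armed* from the first time $t$ at which $Q_t>\nu^2$ or $t=T$.

In the first armed slot $u$ with $H_u=1$, take a report. The next cycle starts at $\tau=u+1$ with estimate $B_u-1$. If no report is taken before time $2T$, it starts at $\tau=2T$ with estimate $0$. The first cycle also has estimate $0$.

## 5 Proofs of Main Results in Sections 3 and 4

We keep $\nu$ and $\zeta$ as in Definition 2. Define the truncated age, the *void command* indicator, and the *spilled energy* by
$$Z_t=\langle\Delta_t\rangle_{\le N},\qquad V_t=A_t-M_t,\qquad S_t=(B_t-M_t+E_t-\bar B)^+.$$
Let $\mathcal F_t$ be generated by $(R_s,\hat H_s,E_s)_{s<t}$ and the node's random numbers up to and including slot $t$.

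A *threshold policy* has $A_t=R_t1\{Z_t\ge J_t\}$, where $J_t\in\{1,\dots,N\}$ is $\mathcal F_t$-measurable. For such a policy, let $u_j(z)=\lambda_j\langle z\rangle_{\le j}$ and
$$Y^1_t=E_t-\lambda,\qquad Y^2_t=M_t-H_t/\xi,$$
$$Y^3_t=M_t+u_{J_t}(Z_{t+1})-u_{J_t}(Z_t)-\lambda_{J_t}(1-V_t/\eta).$$

### 5.1 Proof of Theorem 1

*Proof of Theorem 1.* Clipping each arrival at $\bar B$ leaves the battery process unchanged. Energy conservation and $M_t\le R_t$ therefore give $\operatorname{av}(M)\le\langle\bar\lambda\rangle_{\le\eta}$. Choose $k$ such that this last number lies in $[\lambda_{k+1},\lambda_k]$. Averaging (4) below gives $g(\pi)\ge\Theta^*(\bar\lambda)$. Lemma 1 also shows that $\Theta^*$ is nonincreasing.

Under (2), convergence follows from Section 5.3. In the remaining cases we use a constant threshold $j$. The process $\Phi_t=B_t-u_j(Z_t)$ satisfies
$$\Phi_{t+1}-\Phi_t=Y^1_t-Y^3_t+\lambda-\lambda_j+(\lambda_j/\eta)V_t-S_t,\tag{3}$$
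and $|\Phi_{t+1}-\Phi_t|\le E_t+1+\bar\Delta$.

Suppose that $\lambda=\lambda_j$, or that $\lambda<\lambda_N$ and $j=N$. We have
$$(\lambda-\lambda_j)\Phi_t\le\bar\Delta,\qquad \Phi_tV_t\le0,\qquad \Phi_tS_t\ge\bar BS_t-E_t(E_t+\bar\Delta).$$
By Lemma 2, $\mathbb E(\Phi_{t+1}^2-\Phi_t^2)\le O(1)-2\bar B\,\mathbb ES_t$. Hence $\operatorname{av}(S)=O(1/\bar B)$. When $\lambda=\lambda_j$, averaging (3) gives the same bound for $\operatorname{av}(V)$. Proposition 1(a) with $k=j$ now applies.

If $\lambda>\eta$, take $j=1$, so that $u_j$ is constant. The process $\Phi'_t=\bar B-B_t\ge0$ satisfies $\Phi'_tV_t=\bar BV_t$ and $\Phi'_tS_t\le E_t^2$. The same second-moment calculation gives $\operatorname{av}(V)=O(1/\bar B)$. Since $R_t-M_t=V_t$, equation (4) with $k=1$ gives $g(\pi)\le g_1+O(1/\bar B)$. ∎

**Lemma 1.** *Let $1\le k\le N$, and let $\ell_k$ be the affine function through $(\lambda_k,g_k)$ and $(\lambda_{k+1},g_{k+1})$. There are $w\ge1$ and functions $\phi,h$ on $\{1,\dots,N\}$, all bounded in terms of $\bar\Delta$, with the following properties. The slope of $\ell_k$ is $-\xi w$, $\phi(k)=0$, and $\phi(z+1)-\phi(z)\ge1$. For every policy,*
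$$\mathbb E[c_t+h(Z_{t+1})-h(Z_t)]=\ell_k(\mathbb EM_t)+\xi\,\mathbb EP_t,\tag{4}$$
*where $P_t=(R_t-M_t)\phi^+(Z_t)+M_t\phi^-(Z_t)\ge0$.*

*Proof.* Set $\phi(k)=0$, and define $d_z=\phi(z+1)-\phi(z)$ for $1\le z<N$ by
$$d_{N-1}=1,\qquad d_z=\eta+(1-p1\{z+1\ge k\})\,d_{z+1}.$$
Since $\eta+q\ge1$, induction gives $1\le d_z\le N$. Let $z'=\langle z+1\rangle_{\le N}$ and
$$h(z)=\phi(z)-p\phi^+(z)-(1-\eta)z,\qquad w=k+h(k')-h(1).$$
The increments of $h$ are at least $q-(1-\eta)\ge0$, so $w\ge1$. Moreover,
$$z+h(z')-h(1)=\phi(z)+w,$$
because both sides agree at $k$ and have increments $d_z$. It follows that
$$\eta z+h(z')=h(z)+h(1)+w+p\phi^+(z).$$
Since $c_t=R_t+(R_t-H_t)Z_t$, we also have
$$c_t+h(Z_{t+1})=R_t(1+Z_t)+h(Z_t')-H_t(\phi(Z_t)+w).$$
Taking expectations proves (4) with $\ell(y)=\eta+h(1)+w-\xi wy$ in place of $\ell_k$.

This calculation did not use the battery. It therefore applies to a system with unlimited energy and $M_t=R_t1\{Z_t\ge j\}$, where $j\in\{k,k+1\}$. In that system $P_t=0$. For $j=N+1$, its transmission rate and cost are $0$ and $\eta\bar\Delta$.

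For $j\le N$, the interval between successes has mean length $j-1+1/p=1/(\xi\lambda_j)$ and contains $1/\xi$ transmissions on average. The expected sum of $(R_t-H_t)Z_t$ over it is
$$\frac{\eta j(j-1)}2+(\eta-p)\sum_{i\ge0}q^i\langle j+i\rangle_{\le N}=\frac{\eta j(j-1)}2+\frac{1-\xi}{\xi}\left(\frac1{\xi\lambda_j}-\frac{q^{\bar\Delta-j}}p\right).$$
By the renewal-reward theorem, the rate is $\lambda_j$ and the cost is $g_j$. Thus $\ell=\ell_k$. ∎

**Proposition 1.** *Let $\lambda_{k+1}\le\lambda\le\lambda_k$.*

*(a) A threshold policy with $J_t\in\{k,k+1\}$ satisfies $g(\pi)-\Theta^*(\lambda)\le C\operatorname{av}(S+1\{k<N\}V)$, where $C$ depends only on $\bar\Delta$.*

*(b) If $k<N$, every policy satisfies $g(\pi)-\Theta^*(\lambda)\ge\xi p_0^k\operatorname{av}(S+V)$.*

*Proof.* Equation (4) and $B_{t+1}-B_t=E_t-M_t-S_t$ give
$$g(\pi)-\Theta^*(\lambda)=\xi\operatorname{av}(wS+P).$$
In (a), $P_t=V_t\phi^+(Z_t)$, which vanishes if $k=N$.

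For (b), suppose that $B_t=0$ and that no energy arrives on $[t,t+k)$. Then $B_{t+k}=0$ and $Z_{t+k}>k$, so $P_{t+k}\ge R_{t+k}$. Hence $\mathbb EP_{t+k}\ge\eta p_0^kP\{B_t=0\}\ge p_0^k\,\mathbb EV_t$. ∎

**Lemma 2.** *Under a threshold policy, $\mathbb E(Y^i_t\mid\mathcal F_t)=0$ for $i=1,2,3$. Also, $|Y^2_t|\le1/\xi$ and $|Y^3_t|\le\bar\Delta+3$.*

*Proof.* Only the mean of $Y^3_t$ needs checking. Write $j=J_t$. If $Z_t<j$, then $Y^3_t=0$. If $Z_t\ge j$ and $B_t\ge1$, its mean is $\eta-p\lambda_j(j-1)-\lambda_j=0$. If $Z_t\ge j$ and $B_t=0$, then $Y^3_t=\lambda_j(R_t/\eta-1)$. ∎

### 5.2 Proofs of the Lower Bounds in Theorems 2 and 3

Fix $\beta>\alpha$ and $\pi\in\Pi(r_\alpha)$. Divide time into windows of length
$$T=\left\lceil\frac{\bar B^2}{\beta\sigma^2\ln\bar B}\right\rceil.$$
For a given window, let $\mathsf V$ and $\mathsf S$ be the totals of $V_t$ and $S_t$. Let $B_{\rm end}$ be the battery level just after the window, and let $\mathcal N$ be the event that no report is taken in it. By Markov's inequality, the lower long-run average of $P(\mathcal N)$ over the windows is at least
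$$1-r_\alpha T=1-\alpha/\beta-o(1).\tag{5}$$
All $o(1)$ terms in this subsection are uniform in the policy, the window, and $\xi$.

*Proof of the lower bound in Theorem 2.* Take $\beta\in(\alpha,2)$, $b\in(0,1-\beta/2)$, and $v=\lfloor b\ln\bar B/\iota\rfloor$. Since $\iota\ge\xi\ge\varepsilon$, we have $v=O(\ln\bar B)$. Also $(1-\xi)^v\ge\bar B^{-b}$, with the convention $0^0=1$.

Apply (7) below with $x=0$. Its prefactor is at least $\bar B^{1-\beta/2-b-o(1)}$, which exceeds $v+1$ for large $\bar B$. Adding $\mathbb E\mathsf V\ge(v+1)P\{\mathsf V>v\}$ gives
$$\mathbb E(\mathsf S+\mathsf V)\ge(v+1)(P(\mathcal N)-o(1)).$$
By (5) and Proposition 1(b),
$$G(\alpha)\ge\xi p_0^k\,(\beta-\alpha-o(1))\,\frac{\sigma^2\ln\bar B}{\bar B^2}\left(1+\left\lfloor\frac{b\ln\bar B}{\iota}\right\rfloor\right).\tag{6}$$
The last factor is at least $(b/2)(1+\ln\bar B/\iota)$, and $\xi p_0^k\ge\varepsilon p_0^N$. ∎

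*Proof of the lower bound in Theorem 3.* Take $v=0$ and $x=1/2-1/\beta>0$. Then
$$\beta x^2/2=\beta(1-x)^2/2-1=\gamma(\beta).$$
The event $\mathcal N$ is covered by $\{\mathsf S+\mathsf V\ge1\}$ and the two events in (7) and (8). Therefore
$$\mathbb E(\mathsf S+\mathsf V)\ge\bar B^{-\gamma(\beta)-o(1)}(P(\mathcal N)-o(1)).$$
By (5) and Proposition 1(b), $G(\alpha)\ge\bar B^{-2-\gamma(\beta)-o(1)}$. Let $\beta\downarrow\alpha$. ∎

**Lemma 3.** *For fixed $x\in[0,1)$ and any integer $0\le v\le\zeta\bar B/2$,*
$$\mathbb E\mathsf S\ge\bar B^{1-\beta(1-x)^2/2-o(1)}(1-\xi)^v\left[P\{\mathcal N,\ \mathsf V\le v,\ B_{\rm end}\ge x\bar B\}-o(1)\right].\tag{7}$$
*For fixed $x\in(0,1)$,*
$$\mathbb E\mathsf V\ge\bar B^{-\beta x^2/2-o(1)}\left[P\{\mathcal N,\ \mathsf V=\mathsf S=0,\ B_{\rm end}<x\bar B\}-o(1)\right].\tag{8}$$

*Proof.* Condition on everything before the window, and on the requests and the node's random numbers inside it. Until a report is taken, the node's decisions are then functions of the success indicators. It suffices to prove both bounds conditionally.

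Call a word $\omega\in\{0,1\}^T$ *silent* if the node takes no report when it observes these success indicators. A silent word determines commands $a_t$. Together with an arrival sequence $e$, it determines battery levels through
$$b_{t+1}=\langle(b_t-a_t)^++e_t\rangle_{\le\bar B}.$$
It also determines the transmissions $m_t=a_t1\{b_t\ge1\}$ and the totals $\mathsf V(e,\omega)$ and $\mathsf S(e,\omega)$. Its probability given $e$ is
$$L(\omega\mid e)=\prod_{t:\,\omega_t=1}\xi m_t\prod_{t:\,\omega_t=0}(1-\xi m_t).$$

Let $e'\ge e$ coordinatewise, and mark its quantities with primes. Then $b'_t\ge b_t$ and $m_t\le m'_t\le a_t$. Thus $m$ and $m'$ differ in at most $\mathsf V(e,\omega)$ slots. If $L(\omega\mid e)>0$, each such slot has $\omega_t=0$. Hence
$$L(\omega\mid e')\ge(1-\xi)^{\mathsf V(e,\omega)}L(\omega\mid e).\tag{9}$$
Subtracting the two energy balances gives
$$\mathsf S(e',\omega)\ge\sum_t(e'_t-e_t)-\mathsf V(e,\omega)-(\bar B-b_{\rm end}).\tag{10}$$

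Use the coupling of Lemma 4 with $y=1-x$. Then
$$\mathbb E\mathsf S\ge\mathbb E\Big[\rho(e')1_{\mathcal G}\sum_{\omega\ \rm silent}L(\omega\mid e')\,\mathsf S(e',\omega)\Big].$$
Keep only the words with $\mathsf V(e,\omega)\le v$ and $b_{\rm end}\ge x\bar B$. On $\mathcal G$, inequality (10) gives $\mathsf S(e',\omega)\ge\zeta\bar B/2$ for these words. Now (9), (11), and $P(\mathcal G)=1-o(1)$ give (7).

For (8), use Lemma 4 with $y=-x$. Run the system with $e$ and with $e'\le e$, using the same channel states. Suppose that $\mathcal G$ holds and that the first run lies in the event of (8).

If the second run had no void command, induction would give the same commands, transmissions, and successes in both runs, with no reports. Its final battery level would then be at most $B_{\rm end}-\sum_t(e_t-e'_t)<0$, which is impossible. So the second run has a void command. Weighting by $\rho(e')$ gives (8). ∎

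**Lemma 4.** *Fix $y\ne0$. One can couple $T$ arrivals $e$ with a sequence $e'$ so that $e'\ge e$ if $y>0$ and $e'\le e$ if $y<0$. There is a function $\rho$ with $\mathbb Ef(e)=\mathbb E[\rho(e')f(e')]$ for all $f\ge0$. On an event $\mathcal G$ of probability $1-o(1)$,*
$$\Big|\sum_t(e'_t-e_t)\Big|\ge(|y|+\zeta)\bar B,\qquad \rho(e')\ge\bar B^{-\beta y^2/2-o(1)}.\tag{11}$$

*Proof.* We use standard exponential tilting. Let
$$\Lambda(\theta)=\ln\mathbb Ee^{\theta(E_1-\lambda)}=\sigma^2\theta^2/2+O(|\theta|^3),\qquad \theta=\operatorname{sgn}(y)\frac{(|y|+3\zeta)\bar B}{\sigma^2T}.$$
Give the $e'_t$ the law with density $\exp(\theta(\cdot-\lambda)-\Lambda(\theta))$ relative to that of $E_1$. This density is monotone, so independent quantile couplings of the coordinates give the required order.

The means of the two sums differ by $T\Lambda'(\theta)=\operatorname{sgn}(y)(|y|+3\zeta)\bar B+O(\ln\bar B)$. Let $\mathcal G$ be the event that both sums are within $\zeta\bar B/2$ of their means. By Chebyshev's inequality, its complement has probability $O(T/(\zeta\bar B)^2)=o(1)$. On $\mathcal G$ the first inequality in (11) holds, and
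$$\ln\rho(e')=-\theta\sum_t(e'_t-\lambda)+T\Lambda(\theta)=-(1+o(1))\frac{y^2\bar B^2}{2\sigma^2T}.$$
This gives the second inequality. ∎

### 5.3 Proof of the Upper Bound in Theorem 2

From now on $\bar B$ is large. Constants in this subsection depend only on the arrival law, $\eta$, $\bar\Delta$, and $\varepsilon$. With time counted from the start of a cycle, define
$$W_t=Y^1[0,t),\qquad \Gamma_s=\bar\Delta+\sup_{t\ge s}\Big(\sum_{i=1}^3|Y^i[s,t)|-\varepsilon(t-s)\Big).$$
These are defined along the whole trajectory, also beyond the end of the cycle. While the tracking rule runs,
$$B_t+S[0,t)=B_0-X_0+X_t+W_t+V[0,t).\tag{12}$$
The *waste* of a cycle is $\Omega=S[0,\tau)+V[0,\tau)$. Since $\Omega\le2T+E[0,2T)$, its second moment given any earlier history is $O(T^2)$.

*Proof of the upper bound in Theorem 2.* Use the hold-drain policy. Call a cycle *good* if the following hold:

- $\Gamma_s\le\nu$ for $s\le2T$;
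- $|W_t|\le\bar B/4$ for $t\le T$;
- $Y^2[s,t)-\varepsilon(t-s)\le m$ for $T\le s\le t\le2T$.

By Lemmas 5 and 7, a cycle is good with probability $1-O(\bar B^{-4})$.

*The drain phase.* Let $s_0$ be the first time in $[T,\tau)$ with an empty battery, and put $s_0=\tau$ if there is none. Since $Q_{\tau-1}\le m$, inequality (16) gives
$$V[T,\tau)\le\tau-s_0\le1+(m+2\Gamma_{s_0})/\varepsilon.\tag{13}$$
In a good cycle, $s_0<\tau$. Otherwise the drain phase would have no void command, $Q$ would stay at most $m$, and (15) would give $B_{2T}\le\bar B+\nu-3\varepsilon T<0$.

For $s_0<t\le\tau$, apply (15) from the last time before $t$ with an empty battery. This gives $B_t\le\nu+1$. So a good cycle spills nothing on $[s_0,\tau)$ and ends with $B_\tau\le\nu+1$, whatever its initial level.

*The hold phase.* Consider a good cycle with $B_0\le\nu+1$. We claim that $B_t=0$ with $t<T$ implies $X_s<\bar B/2$ for all $s\le t$. For any such $t$, the threshold has been $k+1$ throughout, so (18) gives $t\le\Gamma_0/\varepsilon$.

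Let $t$ be the first counterexample. Then $V[0,t)\le1+\nu/\varepsilon$. Equations (12) and (19) give $B_s+S[0,s)\le3\bar B/4+O(\nu)$ for $s\le t$, so nothing has spilled. Equations (12) and (20) then give $B_t\ge\bar B/4-O(\nu^4)>0$, a contradiction.

Hence $V[0,T)\le1+\Gamma_0/\varepsilon$, and the bound $3\bar B/4+O(\nu)$ holds up to time $T$. By (15) it holds up to $s_0$. Nothing is spilled in the cycle.

*The average.* If a cycle and its predecessor are both good, (13) now gives
$$\Omega\le2+(m+\Gamma_0+2\Gamma_{s_0})/\varepsilon.$$
By Lemma 5, the right side has mean $O(1+m)$. By the Cauchy-Schwarz inequality, the complementary event contributes $O(T\bar B^{-2})=O(1)$ to $\mathbb E\Omega$. Every cycle has at least $T$ slots, so
$$\operatorname{av}(S+V)=O((1+m)/T)=O(\Psi).$$
Proposition 1(a) completes the proof. ∎

**Lemma 5.** *Assume (2), and consider a threshold policy with $J_t\in\{k,k+1\}$. For every bounded stopping time $s$, $P\{\Gamma_s>y\mid\mathcal F_s\}\le Ce^{-cy}$. If $y>0$ and $y/n\to0$, then for either sign,*
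$$P\Big\{\max_{t\le n}\pm W_t\ge y\ \Big|\ \mathcal F_0\Big\}\le\exp\Big(-(1+o(1))\frac{y^2}{2\sigma^2n}\Big).$$
*If $J=k$ on $[s,t)$, then*
$$X_t-X_s\le\Gamma_s-3\varepsilon(t-s),\tag{14}$$
$$B_t+S[s,t)\le B_s+V[s,t)+\Gamma_s-3\varepsilon(t-s),\tag{15}$$
$$Q_t\ge\varepsilon(t-s)-2\Gamma_s-B_s.\tag{16}$$
*If $J=k+1$ on $[s,t)$, then*
$$X_t-X_s\ge3\varepsilon(t-s)-\Gamma_s-V[s,t).\tag{17}$$
*If in this case also $B_t=0$ and $\Gamma_i<\bar B$ for $s\le i\le t$, then*
$$B_s+3\varepsilon(t-s)\le\Gamma_s.\tag{18}$$
*The statements on $X$ and $Q$ apply to intervals on which their recursions run without a reset.*

*Proof.* By Lemma 2 and the light tail, $\mathbb E(e^{\pm\theta Y^i_t}\mid\mathcal F_t)\le e^{C\theta^2}\le e^{\theta\varepsilon/3}$ for a small constant $\theta>0$. Apply the maximal inequality to the six resulting nonnegative supermartingales. This gives the tail of $\Gamma_s$. The same inequality for $\exp(\theta W_t-t\Lambda(\theta))$, with $\theta=\pm y/(\sigma^2n)$, gives the bound on $W$.

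If $J=j$ on $[s,t)$, summing $Y^3$ gives
$$M[s,t)=\lambda_j(t-s)-(\lambda_j/\eta)V[s,t)+Y^3[s,t)-u_j(Z_t)+u_j(Z_s).$$
Substitute this into
$$X_t-X_s=\lambda(t-s)-M[s,t)-V[s,t),$$
$$B_t+S[s,t)-B_s=\lambda(t-s)+Y^1[s,t)-M[s,t).$$
Using (2), $\lambda_j\le\eta$, and $0\le u_j\le\bar\Delta$, we obtain (14), (15), and (17). For $j=k+1$ we also obtain
$$B_t+S[s,t)\ge B_s+3\varepsilon(t-s)-\Gamma_s.$$
Under the hypotheses of (18), suppose that the last spill on $[s,t)$ occurs in slot $i-1$. The last display on $[i,t)$ gives $B_t\ge\bar B-\Gamma_i>0$, a contradiction. So $S[s,t)=0$, and (18) follows.

Finally, $A_t-H_t/\xi=V_t+Y^2_t$, so $Q_t\ge V[s,t)-\Gamma_s-2\varepsilon(t-s)$. Bounding $V[s,t)$ from below by (15) gives (16). ∎

**Lemma 6.** *Under the tracking rule, suppose that $\Gamma_s\le\nu$ for $s\le t$, and that any $\nu^4$ consecutive slots in $[1,t]$ contain a zero coin. If $X_s<x\bar B$ for some $s\le t$, then*
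$$X_t\le x\bar B+\nu+1.\tag{19}$$
*If $X_s\ge x\bar B$ for some $s\le t$, then*
$$X_t\ge x\bar B-2\nu^4-V[0,t).\tag{20}$$
*Both inequalities hold whenever $t\ge\bar B/\varepsilon$.*

*Proof.* The estimate changes by at most $1$ per slot. For (19), assume $X_t\ge x\bar B$ and apply (14) from the last upward crossing of $x\bar B$.

For (20), let $s\le t$ be the last time with $X_s\ge x\bar B$. If $t-s\le\nu^4$, the bound is immediate. Otherwise a zero coin occurs at some $i\in(s,s+\nu^4]$. Then $X_i\ge x\bar B-\nu^4$ and $J=k+1$ on $[i,t)$, so (17) applies.

If $t\ge\bar B/\varepsilon$ and $X$ has never crossed the target, apply (14) or (17) on $[0,t)$. ∎

**Lemma 7.** *With $m$ as in Definition 1, for every bounded stopping time $s$,*
$$P\Big\{\sup_{t\ge s}\big(Y^2[s,t)-\varepsilon(t-s)\big)>m\Big\}\le\bar B^{-8}.$$

*Proof.* We have $Y^2_t=M_t(1-\hat H_t/\xi)$, which vanishes if $\xi=1$. Let $\xi<1$ and $\chi(\theta)=\ln\mathbb Ee^{\theta(1-\hat H_t/\xi)}$.

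If $\iota\ge1/\varepsilon$, take $\theta=\iota$. Then $\chi(\theta)\le\ln2\le\varepsilon\theta$. Otherwise take $\theta=8\varepsilon^3$. Hoeffding's lemma gives $\chi(\theta)\le\theta^2/(8\xi^2)\le\varepsilon\theta$.

In both cases $\theta\ge8\varepsilon^4\iota$, and $\exp(\theta Y^2[s,t)-\theta\varepsilon(t-s))$ is a supermartingale. The probability is therefore at most $e^{-\theta m}\le\bar B^{-8}$. ∎

### 5.4 Proof of the Upper Bound in Theorem 3

*Proof.* For $\alpha=2$, the hold-drain policy suffices. Let $\alpha>2$, write $\gamma=\gamma(\alpha)$, and use the hold-report policy.

Call a slot $t<\tau$ *critical* if $J_t=k$ and $B_t\le\nu+1$. Put $D=\lceil2\nu^2/\varepsilon\rceil$. Let $s_1$ be the first critical slot, and let $s_{i+1}$ be the first one at or after $s_i+D+\nu$. Call a cycle *typical* if the following hold:

(a) $\Gamma_t\le\nu$ and $|W_t|\le\bar B\ln\bar B$ for $t\le2T$.

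(b) In $[1,2T]$, any $\nu$ consecutive slots contain a success, and any $\nu^4$ consecutive slots contain a zero coin.

(c) Either $s_\nu$ does not exist, or $K_{s_i+1}=\dots=K_{s_i+D}=1$ for some $i\le\nu$.

Given $\mathcal F_0$, each condition fails with probability $O(e^{-c\nu})$. For (a), this follows from Lemma 5. For (c), the probability is at most $(D\nu^{-3})^\nu$. For the coins in (b), it is at most $2T(1-\nu^{-3})^{\nu^4}$.

For the successes in (b), note that after $N$ slots without success the age has reached both thresholds. Any one of the independent events $\{E_{t-1}\ge1,\ R_t=\hat H_t=1\}$ then forces a success. A union bound over the starting slot gives the claim.

A typical cycle has $\tau\le T+\nu$ and ends with a report. Its last arrival is at most $\nu+2$ by (a). The next cycle therefore starts with $0\le B_0-X_0\le\nu+2$. In the next three steps, the current cycle and its predecessor are typical.

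*Void commands.* Suppose that the $D$ coins after $s_i$ all equal $1$. Unless the cycle ends first, $J=k$ on $[s_i,s_i+D)$, and (16) gives $Q_{s_i+D}>\nu^2$. By (b), $\tau\le s_i+D+\nu$. Together with (c), this places all critical slots in at most $\nu$ intervals of length $D+\nu$.

A slot with an empty battery and threshold $k$ is critical. If its threshold is $k+1$, apply (18) from the start $s$ of its run of threshold $k+1$ within the cycle. The slot is within $\nu/\varepsilon$ of $s$, and $B_s\le\nu$. Thus either $s=0$ or slot $s-1$ is critical. It follows that $V[0,\tau)=O(\nu^3)$, and (12) becomes
$$B_t+S[0,t)=X_t+W_t+O(\nu^3),\qquad t\le\tau.\tag{21}$$
If there is no critical slot, then $V[0,\tau)\le1+\nu/\varepsilon$. If in addition $B_0>\nu$, then $V[0,\tau)=0$.

*Spilled energy.* Define
$$\mathcal U=\Big\{\max_{t\le T+\nu}W_t\ge(1-x-2\zeta)\bar B\Big\},\qquad \mathcal D=\Big\{\min_{t\le T+\nu}W_t\le-(x-2\zeta)\bar B\Big\}.$$
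Suppose that the last spill of the cycle occurs in slot $t-1$, so that $B_t=\bar B$. If $X_s\ge x\bar B$ for all $s\le t$, then (15) gives
$$S[0,\tau)\le B_0-\bar B+O(\nu^3).$$
Otherwise (19) and (21) give
$$S[0,\tau)\le W_t-(1-x)\bar B+O(\nu^3).$$
In either case $S[0,\tau)=O(\bar B\ln\bar B)$. Outside $\mathcal U$ the second case is impossible. There $S[0,\tau)=O(\nu^3)$, and $S[0,\tau)=0$ if $B_0\le(1-\zeta)\bar B$.

*Cycles outside $\mathcal U\cup\mathcal D$.* If $J_t=k$, the estimate has reached $x\bar B$ by time $t$. Then (20) and (21) give $B_t\ge2\zeta\bar B-O(\nu^4)$. So there is no critical slot, and $Q_t\le V[0,t)+\nu\le\nu^2$ throughout. Hence $\tau>T$. By Lemma 6 and (21),
$$\zeta\bar B\le B_\tau\le(1-\zeta)\bar B.$$
If $B_0$ also lies in this range, the two previous steps show that the waste is zero.

*The average.* Index the cycles by $i$, and let $\mathcal H_i$ be the history at the start of cycle $i$. Lemma 5 gives
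$$P(\mathcal U_i\mid\mathcal H_i)\le\bar B^{-\alpha(1-x)^2/2+o(1)}=\bar B^{-1-\gamma+o(1)},$$
$$P(\mathcal D_i\mid\mathcal H_i)\le\bar B^{-\alpha x^2/2+o(1)}=\bar B^{-\gamma+o(1)}.$$
If cycles $i$, $i+1$, and $i+2$ are typical, the three steps give
$$\Omega_{i+2}\le O(\bar B\ln\bar B)\,1_{\mathcal U_{i+2}}+O(\nu^3)\,1_{\mathcal U_{i+1}\cup\mathcal D_{i+1}\cup\mathcal U_{i+2}\cup\mathcal D_{i+2}}.$$
The complementary event contributes $O(Te^{-c\nu/2})$ to the mean, by the Cauchy-Schwarz inequality. Consequently,
$$\mathbb E(\Omega_{i+2}\mid\mathcal H_i)\le\bar B^{-\gamma+o(1)},\qquad \mathbb E(\tau_{i+1}\mid\mathcal H_i)\ge T\big(1-\bar B^{-\gamma+o(1)}\big)\ge1/r_\alpha.$$

Let $I_n$ count the cycles started in the first $n$ slots. Since $\{I_n\ge i\}\in\mathcal H_i$,
$$\mathbb EI_n/r_\alpha\le\mathbb E\sum_{i\le I_n}\tau_{i+1}\le n+4T.$$
Each cycle takes at most one report, so the policy belongs to $\Pi(r_\alpha)$. In the same way, the expected waste in the first $n$ slots is at most $O(T)+\bar B^{-\gamma+o(1)}\mathbb EI_n$. Thus $\operatorname{av}(S+V)\le\bar B^{-2-\gamma+o(1)}$, and Proposition 1(a) completes the proof. ∎

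## 6 Numerical Results

The table evaluates both closed-form bounds at $\eta=0.7$ and $\bar\Delta=48$, the values used in the performance experiments of [1]. No simulation is involved.

| $\xi$ | $\bar\lambda$ | $\Theta$ of [1] | $\Theta^*$ |
|---|---|---|---|
| 1 | 0.12 | 2.992 | 2.996 |
| 1 | 0.30 | 1.281 | 1.290 |
| 0.7 | 0.12 | 4.125 | 4.283 |
| 0.7 | 0.30 | 1.680 | 1.888 |
| 0.4 | 0.12 | 6.956 | 7.499 |
| 0.4 | 0.30 | 2.677 | 3.360 |

The bounds nearly agree on a noiseless channel. In the last row, every policy at every capacity costs at least $25\%$ more than $\Theta$.

## 7 Conclusion

The function $\Theta^*$ answers the request for a tighter bound in [1, Rem. 1]. For light-tailed arrivals satisfying (2), the remaining gap depends on how often the battery is reported. Below the rate $2\sigma^2\ln\bar B/\bar B^2$ by a fixed factor, reports do not change its order. Above that rate by a fixed factor, they gain an explicit power of $\bar B$.

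The constants in Theorem 2 are not matched, although (6) gives an explicit lower one. Theorems 2 and 3 do not cover breakpoints or arrival rates outside $(\lambda_N,\eta)$. Our policies use the observation history and are designed for large capacities, and we make no claim about their performance with small batteries.
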